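# Redundant and Non-Redundant Gates in Generalized Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many PPAD-hardness proofs start from the problem of finding an $\varepsilon$-approximate solution of a generalized circuit. Schuldenzucker and Seuken showed that, for a small constant $\varepsilon$, this problem stays PPAD-complete without its Boolean gates. We find the exact precision up to which these gates can be simulated by the others. For $\varepsilon<1/7$, they can be simulated with no loss in $\varepsilon$, and the Boolean-free problem is PPAD-complete even with fan-out 2. For $\varepsilon\ge 1/7$, no Boolean-free gadget computes NOR, even if it contains cycles, as long as each bit is encoded by thresholds on one node.

We also determine the exact threshold between PPAD-completeness and polynomial time for every set of standard gate types that includes constants, comparison, and OR or AND. It is $1/10$, $(11-\sqrt{33})/44$, $1/7$, or the recently established $1/6$. Finally, for $\varepsilon\le1/35$, we classify all 512 sets of standard gate types, for both ordinary and strong solutions. The complexity of the Boolean-free problem for $1/7\le\varepsilon<1/6$ remains open.

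## 1 Introduction

Generalized circuits (Chen, Deng and Teng, 2009) are the usual link between fixed-point problems and equilibrium problems. Such a circuit has nodes with values in $[0,1]$ and nine types of gates: five arithmetic gates, a comparison gate, and three Boolean gates. Cycles are allowed. The problem $\varepsilon$-GCircuit asks for values that satisfy every gate up to an error of $\varepsilon$. Rubinstein (2018) proved it PPAD-complete for some constant $\varepsilon>0$.

A reduction from this problem is simpler when there are fewer gate types, and it yields more when $\varepsilon$ is larger. Schuldenzucker and Seuken (2019) made progress on the first point. They showed that the Boolean gates can be simulated by the other gates if $\varepsilon$ is small and is then halved. They deduced that two variants are PPAD-complete for small $\varepsilon$: $\varepsilon$-GCircuit$^{\rm NB}$, which has no Boolean gates, and $\varepsilon$-GCircuit$^{\rm SB}$, which has stronger ones.

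On the second point, Deligkas et al. (2024) proved hardness of $\varepsilon$-GCircuit for $\varepsilon<1/10$. Kanellopoulos and Melissourgos (2026) then showed that it is PPAD-complete for $\varepsilon<1/6$ and solvable in polynomial time for $\varepsilon\ge1/6$. Their reduction uses OR gates, and a simulation that halves $\varepsilon$ can turn it into a bound of at most $1/12$ for Boolean-free circuits.

In this paper, we study the two questions together. We first show that the Boolean gates stop being redundant before the problem becomes easy. For $\varepsilon\ge1/7$, no circuit of arithmetic and comparison gates computes NOR under any encoding of a bit by thresholds on one node. The proof constructs three related solutions of an arbitrary gadget at once, by a fixed-point argument (Section 3).

This bound is exact. For every $\varepsilon<1/7$, we simulate the Boolean gates at the same precision, and we prove that $\varepsilon$-GCircuit$^{\rm NB}$ is PPAD-complete even with fan-out 2 (Section 4).

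We then turn to the other gates. Suppose that constants, comparison, and OR or AND are available. Removing subtraction lowers the complexity threshold from $1/6$ to exactly $1/7$. Removing addition as well lowers it to $(11-\sqrt{33})/44\approx0.119$, and also removing scaling lowers it to $1/10$. For $\varepsilon\le1/35$, we show that every set of gate types gives a problem that is either PPAD-complete or solvable in polynomial time, and we say which (Section 5). We close by relating our statements and techniques to earlier ones (Section 6).

## 2 Preliminaries: Generalized Circuits

A *generalized circuit* consists of nodes and gates. Every node is the output of at most one gate, and a node without a gate is a *source*. A node may serve as both inputs of a gate. Its *fan-out* is the number of gates that read it.

We identify a node with its value in $[0,1]$. A value is *low* if it is at most $\varepsilon$, *high* if it is at least $1-\varepsilon$, and *pure* if it is low or high. An *$\varepsilon$-solution* is an assignment that satisfies Table 1.

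**Table 1.** Constraints on a gate with inputs $a,b$ and output $v$. The output of an arithmetic gate must be within $\varepsilon$ of its target. Parameters $\zeta\in[0,1]$ are rational.

| Gate | Symbol | Constraint |
|---|---|---|
| Constant | $C_\zeta$ | target $\zeta$ |
| Scaling | $C_\times$ | target $\zeta a$ |
| Copy | $C_=$ | target $a$ |
| Addition | $C_+$ | target $\min(a+b,1)$ |
| Subtraction | $C_-$ | target $\max(a-b,0)$ |
| Comparison | $C_<$ | $a>b+\varepsilon\Rightarrow v$ high; $a<b-\varepsilon\Rightarrow v$ low |
| OR | $C_\vee$ | some input high $\Rightarrow v$ high; both low $\Rightarrow v$ low |
| AND | $C_\wedge$ | both high $\Rightarrow v$ high; some input low $\Rightarrow v$ low |
| NOT | $C_\neg$ | $a$ low $\Rightarrow v$ high; $a$ high $\Rightarrow v$ low |

In a *strong* $\varepsilon$-solution, the premises "high" and "low" of the Boolean gates are replaced by "$>1/2+\varepsilon$" and "$<1/2-\varepsilon$". Finding one is the problem $\varepsilon$-GCircuit$^{\rm SB}$. We write $\varepsilon$-GCircuit$(\Gamma)$ and $\varepsilon$-GCircuit$^{\rm SB}(\Gamma)$ for the restrictions to a set $\Gamma$ of gate types.

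Outside Section 3, $\varepsilon$ is a rational constant in $(0,1/4)$. In this range, every strong solution is a solution, and all of the above problems are in PPAD (Schuldenzucker and Seuken, 2019). Boolean-free circuits are *monotonic*: an $\varepsilon$-solution is also an $\varepsilon'$-solution for every $\varepsilon'>\varepsilon$.

**Units and notation.** In proofs, we multiply all values by $N:=1/\varepsilon$. Values then lie in $[0,N]$, the tolerance is 1, low means $\le1$, and high means $\ge N-1$. We write $(a\succ b)$ for the output of a new comparison gate. We write $a\oplus b$, $a\ominus b$ and $\zeta\otimes a$ for the outputs of new addition, subtraction and scaling gates, and $\langle c\rangle$ for a new constant with target $c$.

**Pure-Circuit.** Here the nodes take values in $\{0,1,\bot\}$. NOT and OR gates behave as in Table 1, with 0 as low and 1 as high. A PURIFY gate has one input and two outputs. At least one output must be pure, and a pure input must be copied to both outputs. Finding a satisfying assignment is PPAD-complete, even if each node is the input of exactly one gate (Deligkas et al., 2024). To prove hardness, it therefore suffices to give gadgets for these three gates, reading every impure value as $\bot$.

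## 3 Boolean Gates Cannot Be Simulated for $\varepsilon\ge1/7$

Consider a Boolean-free circuit with two distinguished sources $a,b$ and a further node $v$. Let $0\le\alpha<\beta\le1$. The circuit *computes NOR in the encoding $(\alpha,\beta)$* if every $\varepsilon$-solution satisfies
$$\max(a,b)\le\alpha\Rightarrow v\ge\beta,\qquad \max(a,b)\ge\beta\Rightarrow v\le\alpha .$$
The circuit may have any size and may contain cycles. For $\varepsilon<1/2$, gadgets for the OR and NOT gates of Table 1 would compute NOR in the encoding $(\varepsilon,1-\varepsilon)$.

**Theorem 1.** *For $\varepsilon\ge1/7$, no Boolean-free circuit computes NOR in any encoding $(\alpha,\beta)$.*

By monotonicity, it suffices to treat $\varepsilon=1/7$, so let $N=7$. We follow the usual method for proving inexpressibility in constraint satisfaction, which is to find a relation that all gates preserve.

### 3.1 An Invariant of Three Solutions

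For a triple $p=(p_0,p_1,p_2)\in[0,7]^3$, let $\bar p:=(p_1+p_2)/2$. Define
$$l(s)=\begin{cases}1&s\le3\\3&3<s\le5\\5&s>5\end{cases}\qquad\qquad u(s)=\begin{cases}2&s<2\\4&2\le s<4\\6&s\ge4.\end{cases}$$
Call $p$ *admissible* if $1\le\bar p\le6$ and $l(\bar p)\le p_0\le u(\bar p)$. Equivalently, $(p_0,\bar p)$ lies in one of the rectangles
$$[1,2]\times[1,2],\quad[1,4]\times[2,3],\quad[3,4]\times[3,4],\quad[3,6]\times[4,5],\quad[5,6]\times[5,6].$$
If $p$ is admissible, then so is $7-p$, and $|p_0-\bar p|\le2$. Moreover, admissible triples $p,q$ satisfy
$$\bar p>\bar q+1\ \Rightarrow\ p_0\ge q_0-1. \tag{1}$$
Indeed, the premise puts $p$ in a later rectangle than $q$. The right edge of each rectangle exceeds the left edge of any later one by at most 1.

**Lemma 1.** *Let $I_0,I_1,I_2\subseteq[0,7]$ be closed intervals that each meet $[1,6]$, and let $(I_1+I_2)/2=[s^-,s^+]$. Suppose that*
$$\max I_0\ge l(s^-)\quad\text{and}\quad\min I_0\le u(s^+). \tag{2}$$
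*Then the admissible triples in $I_0\times I_1\times I_2$ form a non-empty, compact, contractible polyhedron.*

*Proof.* The set is a union of five polytopes. For $s\in[s^-,s^+]\cap[1,6]$, its slice $\bar p=s$ is convex, and this slice is non-empty iff $[l(s),u(s)]$ meets $I_0$.

Each interval $[l(s),u(s)]$ contains $s$. Hence their union is the interval $[l(s^-),u(s^+)]$, which meets $I_0$ by (2). The set $S$ of those $s$ with a non-empty slice is thus non-empty. It is an interval because $l$ and $u$ are non-decreasing.

For $s\in S$, let $\sigma_0(s)$ be the point of $I_0$ nearest to $s$. This point lies in $[l(s),u(s)]$, since that interval contains $s$ and meets $I_0$. Let $(\sigma_1(s),\sigma_2(s))$ be the point with mean $s$ on the segment from the least to the greatest corner of $I_1\times I_2$. Then $\sigma$ is a continuous choice of one point in each slice. Moving each $p$ along a straight line to $\sigma(\bar p)$ deforms the set onto $\sigma(S)$, which is an arc or a point. □

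**Lemma 2.** *In a Boolean-free circuit, every assignment of admissible triples to the sources extends to an assignment of admissible triples to all nodes such that each of the three coordinates is a $1/7$-solution.*

*Proof.* Consider a gate whose inputs carry admissible triples $p$ and $q$. Let $I_i$ be the set of outputs that it allows in coordinate $i$. This is a closed interval that meets $[1,6]$. We verify (2).

*Comparison.* Each $I_i$ is $[0,1]$, $[6,7]$ or $[0,7]$. The first half of (2) is trivial unless $s^->3$. In that case, the output is forced high in both coordinates 1 and 2, so $\bar p>\bar q+1$. By (1), it is not forced low in coordinate 0, and so $\max I_0=7$. The second half is symmetric.

*Arithmetic gates.* Let $y$ be the triple of targets. The lower end of $I_i$ is $\max(y_i-1,0)\le6$. So if $s^->3$, the lower ends of $I_1$ and $I_2$ are both positive, and $s^-=\bar y-1$. Likewise, $s^+<4$ implies $s^+=\bar y+1$. It therefore suffices to show
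$$\bar y>4\Rightarrow y_0\ge2,\qquad \bar y>6\Rightarrow y_0\ge4,\qquad \bar y<3\Rightarrow y_0\le5,\qquad \bar y<1\Rightarrow y_0\le3. \tag{3}$$

- For constants, copies and scaling, $|y_0-\bar y|\le2$, which gives (3).
- For addition, $y_0\ge2$ always holds. If $\bar y>6$, then $\bar p>3$ or $\bar q>3$, so $y_0\ge3+1$. If $\bar y<3$, then neither $y_1$ nor $y_2$ is truncated, so $\bar y=\bar p+\bar q\ge2$. In particular, the last premise of (3) never holds. Further, $\bar y<3$ gives $\bar p,\bar q<2$ and hence $y_0\le4$.
- For subtraction, $7-y=\min((7-p)+q,7)$. The claim follows from the previous case because (3) is invariant under $y\mapsto7-y$.

Let $X$ be the product, over all non-source nodes, of the set of admissible triples. By Lemma 1, $X$ is a compact contractible polyhedron. Map each point of $X$ to the product, over all gates, of the admissible triples that the gate allows. This correspondence has a closed graph because the premises of the comparison gate are strict. Its values are non-empty contractible polyhedra by Lemma 1.

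The theorem of Eilenberg and Montgomery (1946) states that a correspondence from a compact acyclic polyhedron to itself has a fixed point if it has a closed graph and non-empty acyclic values. Such a fixed point is the required extension. □

### 3.2 Ruling Out NOR

*Proof of Theorem 1.* Suppose that a circuit computes NOR, and rescale $\alpha$ and $\beta$ to $[0,7]$. Throughout, give any source other than $a$ and $b$ the value 1.

First, we show that $\alpha\ge1$ and $\beta\le6$. Every gate always allows an output in $[1,6]$. By Kakutani's theorem, any values of $a$ and $b$ therefore extend to a solution with $v\in[1,6]$. Now take $a=b=7$ and $a=b=0$.

Second, we show that $\beta-\alpha>1$. Suppose not. By Kakutani's theorem, there is a solution with tolerance zero in which $a=b=(\alpha+\beta)/2$. Move both inputs to $\alpha$, or both to $\beta$. Every target, and every difference between the inputs of a comparison, changes by at most 1. Both assignments are thus $1/7$-solutions. They have the same value of $v$, a contradiction.

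Finally, attach a second copy of the circuit with both inputs equal to $v$, and call its output $w$. The triples $a=(1,6,0)$ and $b=(1,0,6)$ are admissible. Extend them by Lemma 2. The NOR property gives
$$v_0\ge\beta,\qquad v_1,v_2\le\alpha,\qquad w_0\le\alpha,\qquad w_1,w_2\ge\beta .$$
Hence $\bar w>\bar v+1$ and $w_0<v_0-1$, which contradicts (1). □

## 4 Removing the Boolean Gates for $\varepsilon<1/7$

### 4.1 A Simulation Without Loss

To compute OR, we compare a sum with a quantity that moves in the opposite direction.

**Lemma 3.** *For $\varepsilon<1/7$, each Boolean gate can be replaced by a Boolean-free gadget of constant size whose $\varepsilon$-solutions satisfy the constraint of that gate at the same $\varepsilon$. For NOT, $\varepsilon<1/6$ suffices.*

*Proof.* Let $\mathrm{NOT}(a):=(\langle N/2\rangle\succ a)$. A pure input differs from the constant by at least $N/2-2>1$, in the right direction. Next, let
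$$\mathrm{OR}(a,b):=\big(a\oplus b\ \succ\ \mathrm{NOT}(a)\ominus b\big).$$
If both inputs are low, the left side is at most 3 and the right side is at least $N-3>4$, so the output is low. If one input is high, then whatever the other is, the left side is at least $N-2$ and the right side is at most 2. So the output is high. AND follows by De Morgan's law. □

### 4.2 Purifying With a Ladder

We now describe a PURIFY gadget that we will use in three versions. Let $N>7$, and fix a rational $\eta$ with $0<2\eta<N-7$. The *ladder* of length $k$ on input $a$ has nodes
$$b_0=a,\qquad b_i=\mathrm{NOT}(b_{i-1}),\qquad d_i=\mathrm{NOT}(b_i)\qquad(1\le i\le k)$$
and two end tests
$$t_0=(\langle N-3-\eta\rangle\succ d_1),\qquad t_k=(d_k\succ\langle3+\eta\rangle).$$
For $1\le i<k$, it also has a *link* $t_i$. This is a node that must be high when $d_i$ is high and $d_{i+1}$ is low, and low in the reverse situation. The two outputs are the OR of the odd-indexed $t_i$ and the negated OR of the even-indexed $t_i$.

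**Lemma 4.** *Suppose that, in every solution with $d_1\ge N-5-\eta$ and $d_k\le5+\eta$, some link is high. Then the ladder implements PURIFY.*

*Proof.* If $a$ is pure, then $d_i$ agrees with $a$ for odd $i$ and with its negation for even $i$. The constants in the end tests lie strictly between 2 and $N-2$. So $t_0$ negates $d_1$, and $t_i$ agrees with $d_i$ for $i\ge1$. Both outputs therefore copy $a$.

Now let $a$ be arbitrary. If neither end test is high, then $d_1\ge N-5-\eta$ and $d_k\le5+\eta$. Hence some $t_i$ is always high. If $i$ is odd, the first output is high. If $i$ is even, the second output is low. □

**Theorem 2.** *For every $\varepsilon<1/7$, $\varepsilon$-GCircuit$^{\rm NB}$ is PPAD-complete, even with fan-out 2 and only the gate types $C_\zeta,C_+,C_-,C_<$.*

*Proof.* Lemma 3 provides NOT and OR. For PURIFY, choose $k$ with $2^{k-1}\eta\ge N$ and use
$$t_i=(d_i\oplus d_i\succ d_{i+1}).$$
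These are links, because the sum is high if $d_i$ is high and at most 3 if $d_i$ is low.

If $t_i$ is not high, then $d_{i+1}\ge\min(2d_i,N)-2$. Suppose that no link is high and that $d_1\ge N-5-\eta>2+\eta$. By induction,
$$d_i\ge\min(2+2^{i-1}\eta,\;N-2).$$
So $d_k\ge N-2>5+\eta$, and Lemma 4 applies.

Each gadget reads each of its inputs and internal nodes in at most two gates, and it does not read its outputs. Each node of the Pure-Circuit instance feeds one gadget, so the fan-out is at most 2. □

## 5 Removing Other Gates

### 5.1 Exact Thresholds

**Theorem 3.** *Let $\Gamma$ contain $C_\zeta$, $C_<$, and at least one of $C_\vee,C_\wedge$. Define*
$$\varepsilon_\Gamma=\begin{cases}1/6&\text{if }C_-\in\Gamma,\\ 1/7&\text{if }C_+\in\Gamma\text{ and }C_-\notin\Gamma,\\ (11-\sqrt{33})/44&\text{if }C_\times\in\Gamma\text{ and }C_+,C_-\notin\Gamma,\\ 1/10&\text{otherwise.}\end{cases}$$
*Then $\varepsilon$-GCircuit$(\Gamma)$ is PPAD-complete for $\varepsilon<\varepsilon_\Gamma$ and solvable in polynomial time for $\varepsilon\ge\varepsilon_\Gamma$.*

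*Proof.* For $\varepsilon<1/6$, Lemma 3 provides NOT, so OR is available as well. The first case is then due to Kanellopoulos and Melissourgos (2026, Theorems 1.1 and 3.4). They prove hardness for $\{C_\zeta,C_-,C_<,C_\vee\}$ when $\varepsilon<1/6$, and they give an algorithm for all nine types when $\varepsilon\ge1/6$.

For the other three cases, the algorithms are in Appendix A. It remains to implement PURIFY.

- With addition and $N>7$, use the ladder from Theorem 2. It needs subtraction only inside the OR gadgets.
- With $N>10$, use $k=1$ and $2\eta<N-10$. The two inequalities in Lemma 4 are then incompatible.
- With scaling, we have $N>(11+\sqrt{33})/2$, so $N^2-11N+22>0$. This says that $N-5>2/(1-\zeta)$ for $\zeta=3/(N-1)$. Choose a slightly larger rational $\zeta<1$, a small $\eta$ and a large $k$ such that
$$N-5-\eta>\frac2{1-\zeta}+\zeta^{k-1}N .$$
Use $t_i=(d_i\succ\zeta\otimes d_{i+1})$. These are links, because the scaled value is at most 2 if $d_{i+1}$ is low and exceeds 2 if $d_{i+1}$ is high. If no link is high, then $d_i\le\zeta d_{i+1}+2$ for all $i<k$. Hence $d_1\le2/(1-\zeta)+\zeta^{k-1}N<N-5-\eta$, and Lemma 4 applies. □

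### 5.2 A Classification of All Gate Sets

Consider the following conditions on a set $\Gamma$ of gate types.

- **(A)** $\Gamma$ contains $C_-$ and one of $C_\zeta,C_\neg$.
- **(B)** $\Gamma$ contains $C_<$ and one of $C_+,C_\vee,C_\wedge$. It also contains $C_\zeta$ or both of $C_\neg,C_\times$.
- **(C)** $\Gamma$ contains $\{C_\neg,C_+\}$, $\{C_\neg,C_\times,C_\vee\}$ or $\{C_\neg,C_\times,C_\wedge\}$.

**Theorem 4.** *Let $\Gamma$ be any subset of the nine gate types.*

1. *If (A) or (B) holds, then $\varepsilon$-GCircuit$(\Gamma)$ is PPAD-complete for every $\varepsilon\le1/35$. Otherwise, it is solvable in polynomial time for every constant $\varepsilon\in(0,1/4)$.*
2. *The same is true of $\varepsilon$-GCircuit$^{\rm SB}(\Gamma)$ with the condition "(A), (B) or (C)".*

*Proof.* We begin with hardness, so let $N\ge35$. Hardness for ordinary solutions implies hardness for strong ones.

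*Condition (A).* We obtain a high node $q$ as $\langle N\rangle$ or as $\neg(a\ominus a)$. Let $h(a,b):=(q\ominus a)\ominus b$. Then
$$N-3-a-b\ \le\ h(a,b)\ \le\ 1+\max(N+1-a-b,\,0).$$
Let $f(a):=h(a,a)$ and $g(a):=f(f(a))$. If $a\le7$, then $f(a)\ge N-17\ge(N+1)/2$, so $g(a)\le1$. If $a\ge(N+1)/2$, then $f(a)\le1$, so $g(a)\ge N-5$.

In this case, we read values $\le1$ as 0 and values $\ge N-5$ as 1. We have $h(a,b)\ge N-5$ if both inputs encode 0, and $h(a,b)\le7$ if one encodes 1. So $g(h(a,b))$ implements NOR, which gives NOT and OR.

For PURIFY, output $g(a)$ and $g(z)$, where $z=a\ominus(q\ominus a)$. If $a\ge(N+1)/2$, the first output encodes 1. Otherwise $z\le4$, and the second output encodes 0. If $a\le1$, both outputs encode 0. If $a\ge N-5$, then $z\ge N-12\ge(N+1)/2$, so both encode 1.

*Condition (B).* We obtain a node $c_\zeta$ within 2 of $\zeta N$ as a constant or as $\zeta\otimes\neg(0\otimes a)$. A comparison with $c_\zeta$ is forced whenever the other input is more than 3 away from $\zeta N$. So $(c_{1/2}\succ a)$ implements NOT, and the pair $(a\succ c_{1/3})$, $(a\succ c_{2/3})$ implements PURIFY. OR is either given, obtained from AND, or implemented by $(a\oplus b\succ c_{1/2})$.

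*Condition (C), for strong solutions.* With addition, $\neg\neg(a\oplus b)$ implements OR. The nodes $\neg\neg a$ and $\neg\neg(a\oplus a)$ both copy a pure input. The first is low if $a<N/2-1$. Otherwise $a\oplus a\ge N-3$, and the second is high.

With scaling, the nodes $\neg\neg a$ and $\neg\neg(\frac23\otimes a)$ both copy a pure input. The first is high if $a>N/2+1$. Otherwise $\frac23\otimes a\le(N+5)/3<N/2-1$, and the second is low.

*The remaining sets.* Table 2 lists seven tractable classes. Appendix B gives their algorithms.

**Table 2.** Tractable sets of gate types.

| Class | Gate types | Solution found |
|---|---|---|
| 1 | all except $C_\zeta,C_\neg$ | strong |
| 2 | $C_\zeta,C_\times,C_=,C_<,C_\neg$ | strong |
| 3 | $C_\zeta,C_\times,C_=,C_+,C_\vee,C_\wedge$ | strong |
| 4 | $C_=,C_<,C_\vee,C_\wedge,C_\neg$ | strong |
| 5 | $C_\zeta,C_=,C_\vee,C_\wedge,C_\neg$ | strong |
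| 6 | all except $C_-,C_<$ | ordinary |
| 7 | all except $C_-,C_\zeta,C_\times$ | ordinary |

Suppose that (A) and (B) fail and that $\Gamma$ is not contained in class 1 or 2. Then $\Gamma$ contains $C_\zeta$ or $C_\neg$, so it does not contain $C_-$. It therefore contains one of $C_+,C_\vee,C_\wedge$.

Since (B) fails, either $C_<\notin\Gamma$ (class 6), or $C_\zeta\notin\Gamma$. In the latter case with $C_<\in\Gamma$, we have $C_\neg\in\Gamma$ and hence $C_\times\notin\Gamma$ (class 7). This proves part 1.

Now let (C) fail too. If $C_\neg\notin\Gamma$, then $C_\zeta\in\Gamma$ and $C_<\notin\Gamma$ (class 3). If $C_\neg\in\Gamma$, then $\Gamma$ contains neither $C_+$ nor $C_\times$, and it omits $C_\zeta$ or $C_<$ (class 4 or 5). □

*Remark 1.* The two solution concepts can differ in complexity. For circuits of addition and NOT gates and $\varepsilon\le1/35$, an ordinary solution can be found in polynomial time, while finding a strong one is PPAD-complete.

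## 6 Relation to Prior Work

### 6.1 Schuldenzucker and Seuken (2019)

Their Lemma 1 simulates the *strong* Boolean gates with half the tolerance. Our Lemma 3 simulates the ordinary ones with the full tolerance, which is what hardness requires. Theorem 2 extends the Boolean-free parts of their Corollaries 1 and 2 from an unspecified constant to every $\varepsilon<1/7$. Theorem 1 shows that no gate-by-gate simulation can go further.

### 6.2 Filos-Ratsikas et al. (2023) and Deligkas et al. (2024)

Filos-Ratsikas et al. proved hardness for a small constant $\varepsilon$ using only addition and the gate $x\mapsto1-x$. Hardness under condition (A), for some constant, also follows from their result.

Deligkas et al. introduced Pure-Circuit and obtained the bound $1/10$. Purifying by comparison with two constants, which is our ladder of length one, is their idea. Theorem 3 shows that $1/10$ is optimal without scaling, addition and subtraction, unless PPAD $\subseteq$ FP.

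### 6.3 Kanellopoulos and Melissourgos (2026)

This is the closest work. It proves the threshold $1/6$ for the full gate set and for several sets of four types. We borrow two of its ideas. The first is to purify by testing a value against its negation and merging the tests with OR. The second, used in Appendix A, is to propagate ordered information states while each comparison commits once.

Their algorithm at $\varepsilon=1/6$ returns values in $\{1/6,1/3,1/2,5/6\}$, on which the ordinary and strong premises coincide. It therefore also gives the threshold $1/6$ for $\varepsilon$-GCircuit$^{\rm SB}$. Apart from the fan-out bound, Theorem 2 can alternatively be obtained by combining their hardness result with our Lemma 3.

## 7 Conclusion

The Boolean gates of a generalized circuit can be simulated gate by gate exactly when $\varepsilon<1/7$. We have also found exact thresholds for all gate sets with constants, comparison and a binary Boolean gate, and we have classified all gate sets for $\varepsilon\le1/35$.

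Our reductions give each Pure-Circuit gate its own gadget of constant size, so one violated gate spoils at most one simulated gate. The PCP-for-PPAD conjecture of Babichenko, Papadimitriou and Rubinstein (2016) implies that Pure-Circuit stays hard when a small constant fraction of the gates may fail (Deligkas et al., 2026, Theorem 2.2). Under this conjecture, the hardness results proved here tolerate such failures too. A proof of the conjecture has been announced (OpenAI, 2026); none of our theorems depends on it.

We have not determined the complexity of $\varepsilon$-GCircuit$^{\rm NB}$ for $1/7\le\varepsilon<1/6$. Theorem 1 does not provide an algorithm for this range. It shows that a hardness proof could not rest on a NOR gadget that encodes each bit by thresholds on one node.

# Appendix

In all algorithms, we first eliminate the copy gates by identifying input and output. A cycle of copy gates becomes a source.

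## A Algorithms for Theorem 3

We treat sources as constants. Call the outputs of comparison and Boolean gates *decision nodes*. Each starts out *pending*, with an impure value $m$.

The algorithm proceeds in rounds. It first assigns values to the arithmetic nodes so that their gates are satisfied. If a premise holds at the gate of some pending node, it then *commits* that node permanently to the required value, 1 or $N-1$, and begins a new round. Otherwise it stops. We will ensure the following for the assignments of the successive rounds.

- **(P1)** All values lie in $\{1\}\cup[2,N-2]\cup\{N-1\}$. No node takes both of the values 1 and $N-1$ during the run.
- **(P2)** If $a>b+1$ in some round, then $a\ge b-1$ in all later rounds.

These properties imply that the opposite premise never holds at a committed gate. The final assignment is thus a $1/N$-solution. By (P1), it is also an $\varepsilon$-solution for $1/N\le\varepsilon<2/N$, because no further value becomes pure.

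### A.1 Circuits Without Subtraction

Let $N=7$ and $m=2$. This covers all $\varepsilon\in[1/7,1/4)$.

Each node has a state in $\{1,2,3,5,6\}$. The states are partially ordered by $2\sqsubset1$ and $2\sqsubset3\sqsubset5\sqsubset6$. The state of a decision node is its value. The arithmetic nodes follow these rules.

- A constant takes a fixed state in $\{1,3,5,6\}$ that is within 1 of its target.
- A sum takes state 3 if both input states are in $\{1,2\}$. It takes state 5 if one is 3 and the other is in $\{1,2\}$. Otherwise it takes state 6.
- Scaling by $\zeta\le1/2$ gives state 1.
- Scaling by $\zeta>1/2$ maps $1\mapsto1$ and $2,3\mapsto2$. It maps $s\in\{5,6\}$ to 3 if $\zeta s\le4$, and to 5 otherwise.

The value of a node equals its state, with one exception: a scaling node with $\zeta\le1/2$ has value 2 if its input state $s$ satisfies $\zeta s>2$. Each rule then gives a value within 1 of the target, whether an input in state 1 has value 1 or 2.

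All rules are monotone with respect to $\sqsubset$. We start every node in state 2 and, in each round, apply the rules until nothing changes. Commitments also move upwards in the order, so each state changes at most three times.

In particular, a node of value 1 stays at most 2, and a node of value at least 5 stays at least 5. This gives (P1). If $a>b+1$, then $a\ge5$ or $b=1$, which gives (P2).

### A.2 Circuits Without Addition and Subtraction

By A.1, we may assume $\varepsilon<1/7$. Let $N=m+5$. Without scaling gates, take $m=5$. With scaling gates, take a rational $m$ with $3<m\le(1+\sqrt{33})/2$ and $1/N\le\varepsilon$. This is possible since $\varepsilon\ge\varepsilon_\Gamma$, and it gives
$$\frac{3m}{m+4}\ge m-2. \tag{4}$$
In both cases, $\varepsilon<2/N$.

Let $P=\{1,2,4,m+1,m+3,m+4\}$. For $y\in[0,N]$, let $r(y)$ be the least element of $P$ that is at least $y-1$. The gaps in $P$ are at most 2, so $|r(y)-y|\le1$.

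Give the nodes on cycles of scaling gates the value 1, and give a constant with target $y$ the value $r(y)$. Call these nodes *fixed*. Following scaling gates backwards from any node leads to its *root*, which is a fixed node or a decision node.

Define $\tau$ to be the value at a fixed node and $m+4$ at a decision node, and let $\tau(\zeta\otimes a)=r(\zeta\tau(a))$ at every other node. A node $v$ gets the value $\tau(v)$ if its root is fixed or committed high, and the value 1 if its root is committed low. These values are final. If the root is pending, $v$ gets the value $\nu(\tau(v))$, where
$$\nu(1)=\nu(2)=1,\qquad\nu(4)=\nu(m+1)=m-1,\qquad\nu(m+3)=\nu(m+4)=m .$$

Only scaling gates with a pending root need checking. Let $p=\tau(a)$ and $p'=r(\zeta p)$. If $p\le2$, the input and output both have value 1. Otherwise $m/(m+4)\le\nu(p)/p\le2/3$, because $3<m<4$. The target $y=\zeta\nu(p)$ is at most $m$, and there are three cases.

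- If $p'\le2$, then $\zeta p\le3$, so $y\le2$.
- If $p'\in\{4,m+1\}$, then $\zeta p>3$, so $y\ge m-2$ by (4).
- If $p'\ge m+3$, then $\zeta p>m+2$, so $y\ge m(m+2)/(m+4)\ge m-1$.

In each case, $|y-\nu(p')|\le1$.

A value of at most 2 stays at most 2, and a value of at least $N-2$ is final. This gives (P1). It also gives (P2), unless both values lie in $\{m-1,m,4,m+1\}$. In that case, $a>b+1$ implies that neither value is $m$. So $a$ is final and at least 4. Either $b$ is final too, or $b$ is a scaling node with $\tau(b)\le m+1<5$. Thus (P2) holds. □

## B Algorithms for Table 2

**Classes 1 and 4.** Assign 0 to all nodes in class 1, and $N/2$ to all nodes in class 4.

**Class 2.** We work in $[0,1]$ and satisfy all gates with tolerance zero. Replace $\neg a$ by the comparison $(1/2\succ a)$. Add a node $e$ of value 1, and regard constants and sources as scalings of $e$.

We use one subroutine. Suppose that each node $u$ of a set $S$ has an equation $u=\rho_us_u$, where $s_u$ is a node and $\rho_u\in[0,1]$. Follow the pointers $u\to s_u$. If they leave $S$, express $u$ as a multiple of the first node outside $S$. Otherwise set $u=0\cdot e$. This solves the equations for all values of the nodes outside $S$, with coefficients in $[0,1]$.

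We maintain a set $V$ of comparison nodes. For each node $u$, we maintain an expression $u=w_ur_u$, with $w_u\in[0,1]$ and $r_u\in V\cup\{e\}$, where the members of $V\cup\{e\}$ stand for themselves. For all values on $V$, these expressions satisfy every gate whose output is outside $V$. Initially, $V$ contains all comparison nodes, and we apply the subroutine to the scaling gates.

For $v\in V$, write its two inputs as $\alpha_v\ell(v)$ and $\beta_vs(v)$, named so that $\alpha_v\ge\beta_v$.

- Suppose that some $v$ has $\alpha_v=0$ or $\ell(v)=e$. Then the first of these inputs is never smaller than the second, so one of the constants 0 and 1 always satisfies the gate. Substitute it for $v$ and remove $v$ from $V$.
- Otherwise, $\ell$ maps $V$ to itself and has a cycle $S$. For each $v\in S$, impose $\ell(v)=(\beta_v/\alpha_v)\,s(v)$. Since $\ell$ permutes $S$, this is one equation for each node of $S$. Apply the subroutine and remove $S$ from $V$. Every comparison on the cycle now has equal inputs, so it allows any output.

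Each step shrinks $V$, and we are done when $V$ is empty.

It remains to bound the length of the numbers. Form a graph with one edge for each equation of the following kinds: $v=\zeta a$ for a scaling gate with $\zeta>0$; $a=b$ for a comparison whose inputs were made equal; and $v=e$ for a node that was set to 1. By induction, every node $u$ with $w_u>0$ is connected to $r_u$. All these equations hold identically, so $w_u$ is a product of factors $\zeta^{\pm1}$ along a simple path. Its length is therefore polynomial.

**Class 3.** Give an OR gate the target $N$ if some input exceeds $N/2$, and an AND gate the target $N$ if both do. Otherwise their target is 0. All targets are now non-decreasing in the inputs.

Start with all values at 0. While some node is more than 1 below its target, raise it by 1. No node ever exceeds its target, and each is raised at most $N$ times. The result is a strong solution.

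**Marks.** The last three algorithms use three-valued propagation. Nodes receive permanent marks 0 or 1. A Boolean node is marked as soon as its constraint determines it, reading mark 0 as low and mark 1 as high. It then gets the value 1 or $N-1$, respectively. At the end, all Boolean gates are satisfied, provided that every node whose value counts as low or high in a premise carries the corresponding mark.

**Class 5.** Treat sources as constants. Give each constant its exact value, with mark 1 if this is at least $N/2$ and mark 0 otherwise. Propagate the marks, and give unmarked nodes the value $N/2$.

**Class 6.** Treat sources as constants. Constants and scalings with parameter 0 get mark 0 and value 1. All other arithmetic nodes get mark 1. Propagate the marks, and give unmarked nodes the value $N/2$.

Let $\theta$ be the least positive parameter in the circuit, or 1 if there is none. Start the arithmetic nodes of mark 1 at $1+\theta$. All values are at least 1, so the targets of these nodes are at least $\theta$. Hence none of them is more than 1 above its target. Now raise them as in class 3. They are never low, so the condition on marks holds.

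**Class 7.** Give mark 1 to all sources and to all nodes on cycles of addition gates. Propagate with two further rules. A sum gets mark 1 when one of its inputs does. An unmarked comparison $(a\succ b)$ gets mark 1 if $a$ has mark 1, and otherwise mark 0 if $b$ has mark 1. Give nodes of mark 0 the value 1 and nodes of mark 1 the value $N-1$.

Let $n$ be the number of nodes and $\theta=2^{-n-1}$. Unmarked nodes other than sums get the value $1+\theta$. The unmarked sums contain no cycle, and we evaluate them in order as $a+b-1+\theta$. A sum at depth $d$ exceeds 1 by at most $(2^{d+1}-1)\theta$. So all unmarked nodes lie in $(1,2]$, and the condition on marks holds.

Every sum is within 1 of its target. An unmarked comparison has both inputs in $[1,2]$ and is unconstrained. A marked comparison favors an input of the largest value, $N-1$, so it is satisfied as well. □
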